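# ONE-SIDED BAHADUR EFFICIENCY OF BOUNDARY CORRECTIONS FOR THE SLOPE OF A CONVEX DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Least Squares estimator $\tilde g_n$ of a convex density $g_0$ is too steep at the origin. Balabdaoui (2007) corrected this by evaluating $\tilde g_n'$ away from 0, and asked about two alternatives: penalizing the slope and shifting the data. We determine how far each correction is from the best possible one. We compare the lower confidence limits for $-g_0'(0)$ that they yield, with error probability tending to 0 subexponentially, uniformly over convex densities whose value at 0 is close to $g_0(0)$.

We prove a sharp lower bound for all procedures. If $g_0''(0)>0$, then over all deterministic tuning sequences tending to 0, the best efficiency of evaluation away from 0 is exactly $64/625$. That of penalizing, shifting, or both is exactly $512/625$. A weighted average of $\tilde g_n'$ has efficiency 1. The optimal tunings depend on $g_0(0)$ and $g_0''(0)$. We also show that whenever $g_0'(0)$ is finite, a penalty $\lambda_n\to0$ gives a consistent slope if and only if $n\lambda_n\to\infty$, and a shift $\delta_n\to0$ does so if and only if $n^{2/3}\delta_n\to\infty$.

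**Key words and phrases:** Bahadur efficiency, Boundary correction, Convex density, Hampel's birds problem, Least Squares estimation, Lower bound, Penalization.

## 1 Introduction

A migrating bird that is caught twice in the same area reveals a lower bound for its resting time. In the model of Hampel (1987), the time between the captures has the convex density
$$g_0(t)=\frac2{\mu_2}\int_0^\infty(x-t)_+\,dF_0(x),$$
where $F_0$ is the distribution of the resting time and $\mu_2$ its second moment. Hence
$$F_0=1+g_0'/\theta_0,\qquad \theta_0=-g_0'(0)=2/\mu_2,$$
and recovering $F_0$ requires an estimate of $\theta_0$. All derivatives in this paper are right derivatives.

Groeneboom, Jongbloed and Wellner (2001) developed the limit theory of the Least Squares estimator (LSE) $\tilde g_n$ at interior points. Balabdaoui (2007) showed that $\tilde g_n'(0)$ is unbounded in probability. Adapting an idea of Kulikov and Lopuhaä (2006), she proposed $-\tilde g_n'(n^{-\alpha})$ with $0<\alpha<1/3$. For $\alpha=1/5$ she obtained the rate $n^{-1/5}$, assuming that $g_0''$ is continuous and positive at 0.

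Her paper ends with three possible improvements. One is to optimize the evaluation point. Another is to penalize the slope, in the spirit of Woodroofe and Sun (1993). The third, which she credits to Jongbloed, is to shift the data.

Our aim is to find out how much can be gained, by these methods or by any other. Each correction accepts some bias in order to limit the overestimation of $\theta_0$. We therefore measure an estimator by the sum of its median bias at $g_0$ and an extreme quantile of its worst-case overestimation. This sum is the median distance from $\theta_0$ to the lower confidence limit that the estimator provides. We assume that
$$g_0'(t)-g_0'(0)=Mt^\beta(1+o(1))\quad\text{as }t\downarrow0,\qquad\text{for some }M,\beta>0,\tag{1.1}$$
that is, $F_0(t)\sim Mt^\beta/\theta_0$. The setting of Balabdaoui (2007) has $\beta=1$ and $M=g_0''(0)$.

In that setting, as the error probability tends to 0, evaluation at the best deterministic point $h_n\to0$ needs $625/64\approx9.8$ times as many observations as an optimal procedure. Penalizing or shifting recovers a factor of exactly 8, and combining the two recovers no more. The remaining factor can be recovered from $\tilde g_n$ alone.

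Later work on the convex LSE treats densities with linear pieces (Chen and Wellner (2016)), boundary inconsistency in regression (Ghosal and Sen (2017)) and confidence intervals at interior points (Deng, Han and Sen (2023)). Liao, Dai, Lim and Kuosmanen (2024) prove boundary consistency in regression when a bound on the slope is known.

Our lower bound uses the method of least favorable pairs. This is due to Donoho (1994), and was developed for convex curves by Dümbgen (2003) and for one-sided intervals by Armstrong and Kolesár (2018). That theory produces optimal linear procedures in Gaussian models. To our knowledge, the efficiencies of the corrected Least Squares estimators, which are nonlinear and defined implicitly, have not been determined, nor have the consistency thresholds for the penalty and the shift. Our main tool is a local inequality related to the Marshall lemma of Dümbgen, Rufibach and Wellner (2007).

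Section 2 defines the corrections and states when they are consistent. Section 3 gives finite-sample bounds that hold for all convex densities with finite slope. The main theorem is stated in Section 4 and discussed in Section 5. Section 6 contains the proofs of both theorems.

## 2 Consistency and inconsistency of the corrected estimators

Let $\mathcal C$ be the class of convex densities $g$ on $[0,\infty)$ with $\theta(g)=-g'(0)<\infty$. We fix $g_0\in\mathcal C$ and put $B=g_0(0)$. Let $X_1,\dots,X_n$ be i.i.d. with a density in $\mathcal C$, with empirical distribution function $\mathbb G_n$ and minimum $X_{(1)}$.

For $\lambda,\delta\ge0$, let $\hat g_n$ minimize
$$\frac12\int_{-\delta}^\infty g^2(z)\,dz-\int g\,d\mathbb G_n-\lambda g'(-\delta)\tag{2.1}$$
over the convex, nonincreasing, square integrable Lipschitz functions on $[-\delta,\infty)$. For $\delta=0$, this is the penalized criterion of Balabdaoui (2007). For $\lambda=0$, the minimizer is the LSE based on $X_i+\delta$, translated back. For $\lambda=\delta=0$, it is $\tilde g_n$. We study
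$$T_n^{h}=-\tilde g_n'(h)\qquad\text{and}\qquad T_n^{\lambda,\delta}=-\hat g_n'(-\delta).$$
**In all asymptotic statements, $h$, $\lambda$ and $\delta$ are deterministic nonnegative sequences tending to 0.** They may depend on $g_0$. We often omit the index $n$.

Write $\hat g_n=\int(x-\cdot)_+\,d\nu(x)$, with $\nu$ a finite measure on $(-\delta,\infty)$. The points in the support of $\nu$ are the *knots*. Put
$$R(t)=\lambda+\int_{-\delta}^t(t-z)\big(\hat g_n(z)\,dz-d\mathbb G_n(z)\big).$$

**Proposition 2.1** *For all $\lambda,\delta\ge0$, the minimizer exists, is unique, and is a probability density on $[-\delta,\infty)$. Moreover,*
$$R\ge0,\qquad R(\tau)=R'(\tau)=0\ \text{ at every knot }\tau.\tag{2.2}$$
*No knot is an observation, and all knots exceed $X_{(1)}$.*

**Proof.** For $\lambda=0$, Groeneboom, Jongbloed and Wellner (2001) show that the minimizer exists and has finitely many knots. Let $\lambda>0$. Since $g(X_i)\le\|g\|_2X_i^{-1/2}$, the quantities $\|g\|_2$, $g(X_1)$ and $|g'(-\delta)|$ are bounded along a minimizing sequence. A subsequence converges locally uniformly, and its limit is a minimizer by lower semicontinuity. Uniqueness follows from strict convexity.

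Perturbing $\hat g_n$ in the direction $(t-\cdot)_+$ gives $R(t)\ge0$. Multiplying it by $1\pm\epsilon$ gives $\int R\,d\nu=0$. So $R(\tau)=0$ at a knot, and $R'(\tau-)\le0\le R'(\tau)$. As $R'$ has only downward jumps, located at the observations, $R'(\tau)=0$ and $\tau$ is not an observation.

Letting $t\to\infty$ in $R(t)\ge0$ shows that $\int\hat g_n\ge1$. At each knot we then have $0<\int_{-\delta}^\tau\hat g_n=\mathbb G_n(\tau)\le1$, so $\tau>X_{(1)}$. Since $\hat g_n$ vanishes beyond the supremum of the knots, $\int\hat g_n=1$. $\square$

We attach two lengths to each estimator:
$$\begin{aligned}
T_n^h:&\quad r_n=\max\{h,\ 1/n\},&&q_n=h;\\
T_n^{\lambda,\delta}:&\quad r_n=\max\{(n\lambda^2)^{1/3},\ n\delta^2,\ 1/n\},&&q_n=\max\{\lambda^{1/(\beta+3)},\ \delta^{1/(\beta+2)}\}.
\end{aligned}$$
The second is used only under (1.1). Put $v_n=(nr_n^3)^{-1/2}$.

**Theorem 2.1** *Let the true density be any $g_0\in\mathcal C$.*

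1. *$T_n^h\to_p\theta_0$ if and only if $nh^3\to\infty$. Likewise, $T_n^{\lambda,\delta}\to_p\theta_0$ if and only if $n\lambda+n^2\delta^3\to\infty$.*
2. *Under (1.1), the error of either estimator is $O_p(v_n+q_n^\beta)$ and is not $o_p(v_n+q_n^\beta)$.*

In particular, the range $\alpha<1/3$ cannot be enlarged at any density in $\mathcal C$. For $\beta=1$ and in the consistent range, the error has order $(n\lambda)^{-1}+\lambda^{1/4}$ for a pure penalty and $(n^2\delta^3)^{-1}+\delta^{1/3}$ for a pure shift. All three corrections thus have the same best rate $n^{-1/5}$, and only the constants can separate them.

## 3 Local behavior of the estimators

In this section $g\in\mathcal C$ is arbitrary, $G$ is its distribution function, and $C$ denotes absolute constants. Put
$$N=\mathbb G_n-G,\qquad\omega(t)=\sup_{z>0}\ \min(1,t/z)\,|N(z)|.$$
Then $\omega(t)$ is nondecreasing, $\omega(t)/t$ is nonincreasing, and $|N|\le\omega(t)$ on $[0,t]$.

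The maximal inequality of van der Vaart and Wellner (1996, Theorem 2.14.1), applied to indicators of intervals, gives $E_g\sup_{[0,t]}|N|\le C(G(t)/n)^{1/2}$. Since $\omega(t)\le\sum_{j\ge0}2^{1-j}\sup_{[0,2^jt]}|N|$, it follows that
$$E_g\,\omega(t)\le C\big(g(0)\,t/n\big)^{1/2}.\tag{3.1}$$

### 3.1 Comparison with a Least Squares line

For $t>0$ with $t\ge\delta$, let
$$f_t(z)=\Big(\frac{t-\delta}2-z\Big)1_{[-\delta,t]}(z),\qquad V(t)=\int f_t\,dN.$$
Integration by parts gives $|V(t)|\le2t\,\omega(t)$. Define also
$$\bar\theta_g(t)=-\int_0^16x(1-x)\,g'(tx)\,dx,\qquad D_g(t)=\theta(g)-\bar\theta_g(t)+\frac{6\delta g(0)}{t^2}+\frac{12\lambda}{t^3}.$$
The difference $\theta(g)-\bar\theta_g(t)$ is nonnegative and nondecreasing in $t$.

Let $\bar T(t)=12(t+\delta)^{-3}\int f_t\hat g_n$. Integrating by parts, we see that $\bar T(t)$ is a weighted average of $-\hat g_n'$ over $(-\delta,t)$, and that
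$$(t+\delta)^3\,\bar T(t)=t^3\bar\theta_g(t)-6\delta G(t)-12\lambda+12V(t)+12\Big(R(t)-\frac{t+\delta}2R'(t)\Big).\tag{3.2}$$

**Lemma 3.1** *Let $T$ be $T_n^h$ (with $\lambda=\delta=0$) or $T_n^{\lambda,\delta}$ (with $h=0$). If $T>0$, which always holds in the second case, there is a $\tau>\max\{h,\ \delta+2\lambda,\ X_{(1)}\}$ such that*
$$T-\theta(g)\le\Big(1+\frac\delta\tau\Big)^{-3}\Big(\frac{12V(\tau)}{\tau^3}-D_g(\tau)\Big).$$

**Proof.** Let $\tau$ be the first knot greater than $h$. Then $-\hat g_n'\ge T$ on $(-\delta,\tau)$, so $T\le\bar T(\tau)$. By (2.2),
$$0<\int f_\tau\hat g_n=\int f_\tau\,d\mathbb G_n-\lambda\le\tfrac12(\tau-\delta)_+-\lambda,$$
so $\tau>\delta+2\lambda$. The last term of (3.2) vanishes at $\tau$. It remains to use $(\tau+\delta)^3\ge\tau^3+3\delta\tau^2$ and $G(\tau)\ge g(0)\tau-\theta(g)\tau^2/2$. $\square$

### 3.2 An inequality between the knots

For a bound in the other direction, we need (3.2) at a point of our choice, which may be far from every knot. The unknown position of the knots was also the main difficulty in Balabdaoui (2007). The next lemma avoids locating them.

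**Lemma 3.2** *For all $t>0$, we have $tR'(t)-R(t)\le Ct\,\omega(t)$.*

**Proof.** Put $u=\hat g_n-g$ and $Q(t)=-R(0)+\int_0^tz\,u(z)\,dz$. Then
$$tR'(t)-R(t)=Q(t)-\int_0^tz\,dN(z),\qquad\Big|\int_0^tz\,dN(z)\Big|\le2t\,\omega(t).$$
By (2.2), $Q(x)\le2x\,\omega(x)$ if $x$ is a knot or $x=0$. It suffices to bound $Q(t)$ when $t$ is not a knot and $Q(t)>0$.

Let $\tau^-<t<\tau^+$ be the neighboring knots, with $\tau^-=0$ or $\tau^+=\infty$ if there is none. If $u\le0$ on $[\tau^-,t]$, then $Q(t)\le Q(\tau^-)\le2t\,\omega(t)$. This covers $\tau^+=\infty$, since $\hat g_n$ then vanishes beyond $\tau^-$.

Otherwise $u$ is concave on $[\tau^-,\tau^+]$ and positive somewhere in $[\tau^-,t]$. So there is an $x\in[t,\tau^+]$ such that $u\ge0$ on $(t,x)$, while $u$ is negative and nonincreasing on $(x,\tau^+)$. By (2.2),
$$0\le R(x)=\int_x^{\tau^+}(z-x)\big(u(z)\,dz-dN(z)\big).$$
Together with Chebyshev's integral inequality, this gives
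$$\frac{\tau^+-x}2\int_x^{\tau^+}|u|\le\int_x^{\tau^+}(z-x)|u(z)|\,dz\le2(\tau^+-x)\,\omega(\tau^+).$$
Thus $\int_x^{\tau^+}|u|\le4\omega(\tau^+)$, and
$$Q(t)+\int_t^{\tau^+}z|u(z)|\,dz=Q(\tau^+)+2\int_x^{\tau^+}z|u(z)|\,dz\le10\,\tau^+\omega(\tau^+).\tag{3.3}$$
If $\tau^+\le2t$, we conclude that $Q(t)\le40\,t\,\omega(t)$.

If $\tau^+>2t$, then (3.3) gives $\int_{\tau^+/2}^{\tau^+}|u|\le20\,\omega(\tau^+)$. Each of the intervals $[\tau^+/2,2\tau^+/3]$ and $[5\tau^+/6,\tau^+]$ therefore contains a point where $|u|\le120\,\omega(\tau^+)/\tau^+$. To the left of these two points, the concave function $u$ lies below the corresponding secant. Hence $u\le C\omega(\tau^+)/\tau^+\le C\omega(t)/t$ on $[\tau^-,t]$, and $Q(t)\le Q(\tau^-)+Ct\,\omega(t)$. $\square$

**Lemma 3.3**

1. *For $t>0$ with $t\ge\delta$,*
$$T_n^{\lambda,\delta}\ge\frac{t^3\bar\theta_g(t)-6\delta G(t)-12\lambda}{(t+\delta)^3}-\frac{C\omega(t)}{t^2}\ \ge\ \theta(g)-D_g(t)-\frac{3\delta\,\theta(g)}t-\frac{C\omega(t)}{t^2}.$$
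2. *For $0\le x<y$, there is a random variable $\xi\ge0$ with $E_g\xi\le C(g(0)y^3/n)^{1/2}(y-x)^{-3}$ such that*
$$T_n^x\ge-g'(y-)-\xi,\qquad T_n^y\le-g'(x)+\xi.$$

**Proof.** Since $R\ge0$ and $t\ge\delta$, Lemma 3.2 gives
$$\frac{t+\delta}2R'(t)-R(t)\le\frac{t+\delta}{2t}\big(tR'(t)-R(t)\big)\le Ct\,\omega(t).$$
The first inequality in part 1 follows from (3.2) and $T_n^{\lambda,\delta}\ge\bar T(t)$. The second uses $(1+\delta/t)^{-3}\ge1-3\delta/t$ and $G(t)\le g(0)t$.

Now let $\lambda=\delta=0$. Then $R(t)/t\to0$ as $t\downarrow0$, and $(R(t)/t)'\le C\omega(t)/t$ by Lemma 3.2. Hence $0\le R(t)\le Ct\int_0^t\omega(z)z^{-1}dz$. By (3.1), the function
$$U(t)=\int_0^t(t-z)(\tilde g_n-g)(z)\,dz=R(t)+\int_0^tN(z)\,dz$$
satisfies $E_g|U(t)|\le C(g(0)t^3/n)^{1/2}$. Take the third difference of $U$ at $x$ with step $(y-x)/3$, and divide by the cube of the step. The result is a weighted average of $\tilde g_n'-g'$ over $(x,y)$. Let $\xi$ be its absolute value, and use the monotonicity of $\tilde g_n'$ and $g'$. $\square$

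## 4 The lower bound and the exact efficiencies

Assume (1.1). We work with error probability $e^{-\gamma_n}$, where $\gamma_n\to\infty$ and $\gamma_n/n\to0$. The divergence may be arbitrarily slow. Define $\rho_n$ and $s_n$ by
$$\rho_n=(2B\gamma_n/n)^{1/2}=Ms_n^{\beta+3/2}.$$
Fix any sequence $\eta_n\to0$ with $\eta_n\ge s_n$, and let
$$\mathcal C_n=\{g\in\mathcal C:\ |g(0)-B|\le\eta_n\}.$$
This restriction fixes the noise level at the origin. It imposes no smoothness and no upper bound on the slope.

For an estimator $T_n$, let
$$a_n=\inf\Big\{a:\ \sup_{g\in\mathcal C_n}P_g\big(T_n-\theta(g)>a\big)\le e^{-\gamma_n}\Big\},$$
let $b_n$ be a median of $\theta_0-T_n$ under $g_0$, and put
$$\Delta_n(T_n)=a_n+b_n.$$
Thus $T_n-a_n$ is a lower confidence limit valid on $\mathcal C_n$, and $\Delta_n(T_n)$ is its median shortfall at $g_0$. Conversely, any valid lower limit has $a_n\le0$, so a lower bound for $\Delta_n$ applies to all such limits.

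The criterion is one-sided because useful upper limits do not exist, a phenomenon studied by Donoho (1988). Indeed, mixing $g_0$ with a triangular density on $[0,L]$, with weight $L^{3/2}$, sends $\theta$ to infinity as $L\downarrow0$, while the density converges uniformly to $g_0$.

We need the constants
$$p=2+\frac3\beta,\qquad c_\beta=\frac6{(\beta+2)(\beta+3)},\qquad e_\beta=2\Big(1-\frac1p\Big)^{p-1},$$
$$J_\beta=\frac{2\beta^2}{3(\beta+2)^2(\beta+3)(2\beta+3)},\qquad K_\beta=\frac2{\beta+2}\,J_\beta^{-1/p}.$$
At a given error probability, $s_n^\beta$ is proportional to $n^{-1/p}$. So the efficiency
$$\operatorname{eff}_n(T_n)=\big(K_\beta Ms_n^\beta/\Delta_n(T_n)\big)^p$$
is on the scale of sample sizes. It is a one-sided, local version of the efficiency of Bahadur (1960).

Finally, we define an estimator based only on the LSE. Let $h_n^*=J_\beta^{-1/(2\beta+3)}s_n$, and let $\tau$ be the first knot of $\tilde g_n$ greater than $h_n^*$. Put
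$$T_n^*=-\int_0^1w(x)\,\tilde g_n'(\tau x)\,dx,\qquad w(x)=\frac{6(\beta+3)}{\beta(\beta+1)}\,x\big(\beta-(\beta+1)x+x^{\beta+1}\big),$$
with $T_n^*=0$ if there is no such knot. The weight $w$ is a probability density on $[0,1]$.

**Theorem 4.1** *Let $g_0\in\mathcal C$ satisfy (1.1), and let $\gamma_n$ and $\mathcal C_n$ be as above.*

1. *Every sequence of estimators satisfies $\liminf\Delta_n(T_n)/(Ms_n^\beta)\ge K_\beta$.*
2. *For every deterministic $h_n\to0$,*
$$\limsup\operatorname{eff}_n(T_n^h)\le c_\beta^{3/\beta}e_\beta.$$
*The efficiency converges to this value if $h_n=(27/\beta^2)^{1/(2\beta+3)}s_n$.*
3. *For all deterministic $\lambda_n,\delta_n\to0$,*
$$\limsup\operatorname{eff}_n(T_n^{\lambda,\delta})\le e_\beta.$$
*The efficiency converges to this value if $36\lambda_n+12B\delta_nL_n=\beta c_\beta ML_n^{\beta+3}$, where $L_n=(27/(\beta c_\beta)^2)^{1/(2\beta+3)}s_n$.*
4. *$\operatorname{eff}_n(T_n^*)\to1$. In particular, the bound in part 1 is sharp.*

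**Corollary 4.1** *In the setting of Theorem 4.1, suppose that $g_0''(0)$ exists and is positive. Every sequence of estimators satisfies*
$$\Delta_n(T_n)\ge(1+o(1))\Big(\frac{640}9\,g_0(0)\,g_0''(0)^3\,\frac{\gamma_n}n\Big)^{1/5}.$$
*The best limiting efficiency is $64/625$ for evaluation away from 0, and $512/625$ for penalizing, shifting, or both. The estimator $T_n^*$, with $w(x)=12x(1-x)^2$, has limiting efficiency 1.*

**Proof.** For $\beta=1$ we have $p=5$, $c_1=1/2$, $J_1=1/270$ and $K_1^5=320/9$. $\square$

## 5 Illustrations, conclusions and some open questions

### 5.1 Values of the efficiencies

Theorem 4.1 gives the following optimal limiting efficiencies.

| $\beta$ | Evaluation away from 0 | Penalty or shift |
|---|---|---|
| $\downarrow0$ | $2e^{-7/2}\approx0.060$ | $2/e\approx0.736$ |
| $1/2$ | $0.082$ | $0.785$ |
| $1$ | $0.1024$ | $0.8192$ |
| $2$ | $0.142$ | $0.862$ |
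| $3$ | $0.178$ | $0.889$ |

The proof explains the factor 8 at $\beta=1$. In the worst case, $T_n^h$ fluctuates as much as the slope of a line fitted on $[0,h]$. Its bias is $Mh$, whereas the bias of that line is $Mh/2$. An optimally penalized or shifted estimator has both the fluctuation and the bias of a fitted line. Since the required sample size is proportional to $M^3$, halving the bias saves a factor $2^3$.

### 5.2 Conclusions and some open questions

Proposition 2.1 and Theorem 2.1 answer the questions of Balabdaoui (2007, Section 5.2) on consistency, total mass and rates. The penalized estimator is always a density. The penalty and the shift need different orders: their consistency thresholds are $n^{-1}$ and $n^{-2/3}$, and for $\beta=1$ their rate-optimal orders are $n^{-4/5}$ and $n^{-3/5}$. We have not derived their limiting distributions.

Theorem 4.1 is a limit statement for vanishing error probabilities. It does not rank the estimators at a fixed confidence level or by mean squared error. Its optimal tunings involve $B$, $M$ and $\beta$, and we leave open whether data-driven tunings can attain the same constants.

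## 6 Proofs

From now on, constants may depend on $g_0$.

### 6.1 Proof of Theorem 2.1

In the next two lemmas, $T_n$ is $T_n^h$ or $T_n^{\lambda,\delta}$, and the true density is $g_0$.

**Lemma 6.1** *We have $(T_n-\theta_0)_+=O_p(v_n)$. If $r_n\to0$, then for every $K>0$,*
$$\liminf P_{g_0}\big(T_n\ge-g_0'(6r_n)+Kv_n\big)>0.$$

**Proof.** If $T_n>\theta_0$, Lemma 3.1 gives
$$0<T_n-\theta_0\le\frac{24\,\omega(\tau)}{\tau^2}-\frac{6B\delta}{\tau^2}-\frac{12\lambda}{\tau^3}.$$
Fix $\epsilon\in(0,1)$. If $\tau\ge\epsilon r$, the right side is at most $24\,\omega(\epsilon r)/(\epsilon r)^2=O_p(v)$.

The alternative $\tau<\epsilon r$ is impossible if $r=h$, and it implies $X_{(1)}<\epsilon/n$ if $r=1/n$. In the two remaining cases it implies
$$4\,\omega(\epsilon r)>B\delta+2\lambda/r\ge\min(B,2)\,(r/n)^{1/2}.$$
By (3.1), this alternative has probability at most $C\sqrt\epsilon$ in every case. This proves the first assertion.

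For the second, fix $A\ge4(B+1)$ and put
$$t=6r,\qquad g_1=(1-\pi)g_0+Av\,(t-\cdot)_+,\qquad\pi=Avt^2/2=18A(r/n)^{1/2}.$$
For large $n$ we have $g_1\in\mathcal C$ and $g_1(0)\le B+6A$. On $[0,t)$ we have $-g_1'\ge(1-\pi)|g_0'(t)|+Av$.

The definition of $r$ gives $h\le r$, $\delta\le vr^2\le r$ and $\lambda\le vr^3$. Since $G_1(t)\le Bt+\pi$,
$$\big(6\delta G_1(t)+12\lambda\big)/t^3\le Av/2+(B+1)v\le3Av/4.$$
Also $(1+\delta/t)^{-3}\ge\max(1/2,\ 1-3\delta/t)$ and $\pi+\delta/t=o(v)$. Apply Lemma 3.3 under $g_1$, using the first inequality of part 1, or part 2 with $(x,y)=(h,t)$. We get
$$T_n\ge-g_0'(t)+Av/8-o(v)-\xi,\qquad E_{g_1}\xi\le C(B+6A)^{1/2}v,$$
with $\xi\ge0$ and $C$ independent of $A$. So for large $A$, the event $\mathcal E_n$ in the lemma eventually has $P_{g_1}(\mathcal E_n)\ge1/2$.

Finally, $\chi^2=\int(g_1-g_0)^2/g_0=O(\pi^2/t)=O(1/n)$. The Cauchy–Schwarz inequality gives $P_{g_0}(\mathcal E_n)\ge\frac14(1+\chi^2)^{-n}$, which stays away from 0. $\square$

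**Lemma 6.2** *Assume (1.1) and $nq_n^{2\beta+3}\to\infty$. Let $m_n=Mh^\beta$ for $T_n^h$, and*
$$m_n=\min_{t>0}\big\{c_\beta Mt^\beta+6B\delta t^{-2}+12\lambda t^{-3}\big\}$$
*for $T_n^{\lambda,\delta}$. Then $m_n\asymp q_n^\beta$ and $(\theta_0-T_n)/m_n\to_p1$.*

**Proof.** For $T_n^h$, apply Lemma 3.3(2) on $[(1-\epsilon)h,h]$ and on $[h,(1+\epsilon)h]$, and note that $(nh^3)^{-1/2}=o(h^\beta)$.

For $T_n^{\lambda,\delta}$, write $D=D_{g_0}$. The function $\theta_0-\bar\theta_{g_0}(t)$ is nondecreasing and is asymptotic to $c_\beta Mt^\beta$ at 0. Hence, for some $c>0$,
$$D(q)\le Cq^\beta,\qquad D(t)\ge cq^\beta\max\{1,(q/t)^2\}\quad\text{for all }t.$$
Both $\inf D$ and the minimum defining $m_n$ can therefore be restricted to $[q/K,Kq]$, for a large fixed $K$. So $\inf D\sim m_n\asymp q^\beta$. Moreover, by (3.1),
$$\sup_t\frac{\omega(t)}{t^2D(t)}\le\frac{C\omega(q)}{q^{\beta+2}}=o_p(1).$$
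Since $\delta/q=o(q^\beta)$, Lemma 3.3(1) gives $\theta_0-T_n\le(1+o_p(1))m_n$. Lemma 3.1 gives
$$\theta_0-T_n\ge(1-o_p(1))\inf_{t\ge\delta}(1+\delta/t)^{-3}D(t).$$
The factor $(1+\delta/t)^{-3}$ is at least $1/8$. After increasing $K$, this infimum too can be restricted to $t\ge q/K$, where the factor tends to 1 uniformly. $\square$

**Proof of Theorem 2.1.** The conditions in part 1 say that $v_n\to0$. For each fixed $t>0$, Lemma 3.3 gives $T_n\ge-g_0'(t)-o_p(1)$. If $v_n\to0$, this and Lemma 6.1 give consistency. If $v_n$ stays away from 0 along a subsequence, then $r_n\to0$ along it, and the second assertion of Lemma 6.1 rules out consistency.

For part 2, put $q_*=n^{-1/(2\beta+3)}$, so that $(nq_*^3)^{-1/2}=q_*^\beta$. Passing to subsequences, we have two cases.

If $q/q_*\to\infty$, then $r/q_*\to\infty$ and $v=o(q^\beta)$. Lemma 6.2 gives the result.

If $q=O(q_*)$, then $r=O(q_*)$ and $q_*^\beta=O(v)$. Lemma 3.3, with $t$ or $y$ a large multiple of $q_*$, gives $(\theta_0-T_n)_+=O_p(q_*^\beta)$. Also $\theta_0+g_0'(6r)=O(v)$. Both claims now follow from Lemma 6.1. $\square$

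### 6.2 Two deviation lemmas

We will use repeatedly that $s_n\to0$ and $(ns_n^3)^{-1/2}=o(s_n^\beta)$.

**Lemma 6.3** *Let $g,g_1\in\mathcal C$ depend on $n$. Suppose that they agree outside an interval on which both tend uniformly to $B$, and that $\limsup\|g_1-g\|_2/\rho_n<1$. If $P_{g_1}(\mathcal E_n)\ge1/2$ for large $n$, then $P_g(\mathcal E_n)>e^{-\gamma_n}$ for large $n$.*

**Proof.** Under $g_1$, the log-likelihood ratio $\sum_i\log(g_1/g)(X_i)$ has variance $O(\gamma_n)$ and mean
$$(1+o(1))\,n\|g_1-g\|_2^2/(2B)\le(1-2\epsilon)\gamma_n$$
for some $\epsilon>0$. It is therefore at most $(1-\epsilon)\gamma_n$ with probability tending to 1. Hence $P_g(\mathcal E_n)\ge(\frac12-o(1))e^{-(1-\epsilon)\gamma_n}$. $\square$

For upper bounds we use the inequality of Bousquet (2002). Let $Z=\sup_{f\in\mathcal F}\int f\,dN$, where $\mathcal F$ is countable, $|f|\le b$ and $\operatorname{Var}f(X_1)\le\sigma^2$. For $y>0$, with probability at least $1-e^{-y}$,
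$$Z\le EZ+\sqrt{\frac{2y(\sigma^2+4b\,EZ)}n}+\frac{2by}{3n}\le2EZ+\sigma\sqrt{\frac{2y}n}+\frac{3by}n.\tag{6.1}$$
The classes below consist of piecewise linear functions. Each has a countable subclass that is dense under bounded pointwise convergence, so (6.1) applies.

**Lemma 6.4** *Let $\delta=O(s_n^{\beta+2})$ and $\epsilon>0$. For large $n$ and all $g\in\mathcal C_n$, the following holds with $P_g$-probability at least $1-e^{-\gamma_n}$:*
$$\frac{12V(xs_n)}{(xs_n)^3}\le Ms_n^\beta\Big(\sqrt{12}\,x^{-3/2}+\epsilon(1+x^{-2})\Big)\quad\text{for all }x\ge\max\{\delta/s_n,\ s_n^{\beta+3}\}.$$

**Proof.** Fix $\kappa\in(1,2]$. For $j\in\mathbb Z$ put
$$t_j=\kappa^js,\qquad y_j=\gamma+|j|\log\kappa+\log\sum_{i\in\mathbb Z}\kappa^{-|i|},$$
so that $\sum_je^{-y_j}=e^{-\gamma}$. Whenever $t_j\ge\delta$, apply (6.1) to $\{f_t:\delta\le t\le t_j\}$ with $y=y_j$. We may take $b=t_j$ and
$$\sigma=(g(0)/12)^{1/2}(t_j+\delta)^{3/2}\le(g(0)/12)^{1/2}\big(t_j^{3/2}+3\delta^{1/2}t_j\big).$$
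By (3.1), $EZ\le Ct_j^{3/2}n^{-1/2}=o(\rho)\,t_j^{3/2}$.

Let $t_{j-1}<xs\le t_j$ and $\Lambda=1+|\log x|$. Then $y_j/\gamma\le1+o(1)\Lambda$. Dividing (6.1) by $\rho s^{3/2}=Ms^{\beta+3}$ gives
$$\frac{V(xs)}{Ms^{\beta+3}}\le\frac{(\kappa x)^{3/2}}{\sqrt{12}}+o(1)\,x^{3/2}\Lambda+C\big((\delta/s)^{1/2}+s^{\beta+1}\big)x\Lambda,$$
where $o(1)$ is uniform in $x$ and $g$. Now $x^{3/2}\Lambda\le C(x+x^3)$. The last term is at most $Cs^{1/2}x\Lambda$, which is $o(1)(x+x^3)$ for $x\ge s^{\beta+3}$. Taking $\kappa$ close to 1 completes the proof. $\square$

### 6.3 Proof of Theorem 4.1

**A. The bound for all estimators.** For small $L>0$, replace $g_0$ on $[0,L]$ by the line through $(L,g_0(L))$ that has the same integral:
$$g^L(z)=g_0(L)+\theta_L(L-z),\qquad\theta_L=-\frac2{L^2}\int_0^Lz\,g_0'(z)\,dz.$$
Put $g^L=g_0$ beyond $L$. Since $\theta_L\ge-g_0'(L)$, we have $g^L\in\mathcal C$. By (1.1), uniformly in $x\in[0,1]$,
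$$\theta_0-\theta_L\sim\frac{2ML^\beta}{\beta+2},\qquad(g_0-g^L)(Lx)=ML^{\beta+1}\big(\psi(x)+o(1)\big),$$
where
$$\psi(x)=\frac{2(1-x)}{\beta+2}-\frac{1-x^{\beta+1}}{\beta+1}.$$
With $I=\beta/(6(\beta+2)(\beta+3))$, direct calculation gives
$$\psi=Iw',\qquad w(0)=w(1)=0,\qquad\int_0^1x^\beta w(x)\,dx=\frac6{(\beta+2)(2\beta+3)}.$$
Hence
$$\int_0^1\psi^2=-I\int_0^1w\psi'=I\Big(\frac2{\beta+2}-\int_0^1x^\beta w(x)\,dx\Big)=J_\beta.\tag{6.2}$$

Take $L=xs$ with $x^{2\beta+3}J_\beta<1$. Then $g^L\in\mathcal C_n$ for large $n$, and $\|g_0-g^L\|_2^2\sim x^{2\beta+3}J_\beta\,\rho^2$. The event $\{T_n\ge\theta_0-b_n\}$ has probability at least $1/2$ under $g_0$. By Lemma 6.3, its probability under $g^L$ exceeds $e^{-\gamma}$. Therefore $a_n\ge\theta_0-b_n-\theta_L$, that is,
$$\Delta_n(T_n)\ge\theta_0-\theta_L\sim\frac{2x^\beta}{\beta+2}Ms^\beta.$$
Letting $x\uparrow J_\beta^{-1/(2\beta+3)}$ proves part 1.

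**B. Overestimation by the corrected estimators: lower bound.** In steps B to D we assume that $q_n=O(s_n)$. Passing to a subsequence, we may suppose that
$$\frac hs\to x_0,\qquad\text{or}\qquad\frac\lambda{Ms^{\beta+3}}\to\ell\ \text{ and }\ \frac{B\delta}{Ms^{\beta+2}}\to d,$$
with finite limits. Put $S(x)=6dx^{-2}+12\ell x^{-3}$. We claim that
$$\liminf\frac{a_n}{Ms^\beta}\ge\begin{cases}\sup_{x>x_0}\sqrt{12}\,x^{-3/2}&\text{for }T_n^h,\\[2pt]\sup_{x>0}\big(\sqrt{12}\,x^{-3/2}-S(x)\big)&\text{for }T_n^{\lambda,\delta}.\end{cases}\tag{6.3}$$

Fix $x$ in the indicated range and $0<A<\sqrt{12}\,x^{-3/2}$. Let $\phi$ be the continuous function that equals $(1+\epsilon)/(2+\epsilon)-z$ on $[0,1]$, is linear on $[1,1+\epsilon]$, and vanishes afterwards. It has integral 0, and its slope on $[1,1+\epsilon]$ lies in $(0,1/\epsilon)$. As $\epsilon\downarrow0$, $\int\phi^2\to1/12$. Fix $\epsilon$ such that $A^2x^3\int\phi^2<1$.

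Put $t=xs$, $L=(1+\epsilon)t$ and $a=AMs^\beta$, and define
$$g=\Big(1-\frac{aL^2}{2\epsilon}\Big)g^L+\frac a\epsilon(L-\cdot)_+,\qquad g_1=g+at\,\phi(\cdot/t).$$
For large $n$, $g$ is a convex density. It is linear on $[0,L]$, and its slope jumps by at least $a/\epsilon$ at $L$. Hence $g_1$ is also a convex density, with $-g_1'=\theta(g)+a$ on $[0,t)$. Moreover, $g(0)=B+O(s^{\beta+1})$, so $g\in\mathcal C_n$, and
$$\|g_1-g\|_2^2=\rho^2A^2x^3\int\phi^2.$$

Apply Lemma 3.3 under $g_1$, at $t$ or with $(h,t)$ as the interval. Since $\theta(g_1)$ is bounded and $\delta/t=o(s^\beta)$, we obtain
$$T_n^h-\theta(g)\ge Ms^\beta\big(A-o_p(1)\big),\qquad T_n^{\lambda,\delta}-\theta(g)\ge Ms^\beta\big(A-S(x)-o_p(1)\big).$$
Lemma 6.3 now gives (6.3).

**C. Overestimation by the corrected estimators: upper bound.** Suppose that $x_0>0$, or that $(\ell,d)\ne(0,0)$. We show that $a_n/(Ms^\beta)$ converges to the right side of (6.3), which is then finite and positive.

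The point $\tau$ of Lemma 3.1 exceeds $\max\{h,\delta+2\lambda\}$. So for large $n$, $\tau/s$ lies in the range covered by Lemma 6.4. For $T_n^h$, the assertion follows from these two lemmas, since $D_g\ge0$ and $\tau>h$.

For $T_n^{\lambda,\delta}$ and large $n$, we have $D_g(xs)\ge(1-\epsilon)Ms^\beta S(x)$ for all $x$ and all $g\in\mathcal C_n$. The same lemmas give
$$\frac{a_n}{Ms^\beta}\le\sup_{x>0}\Big(\sqrt{12}\,x^{-3/2}+\epsilon(1+x^{-2})-(1-\epsilon)S(x)\Big).$$
Since $x^{-2}\le C(1+S(x))$, this supremum tends to the one in (6.3) as $\epsilon\downarrow0$.

**D. Optimization.** Under the assumption of step C, Lemma 6.2 determines $b_n$. We obtain
$$\frac{\Delta_n(T_n^h)}{Ms^\beta}\to x_0^\beta+\sqrt{12}\,x_0^{-3/2},\tag{6.4}$$
$$\frac{\Delta_n(T_n^{\lambda,\delta})}{Ms^\beta}\to\min_{x>0}\big(c_\beta x^\beta+S(x)\big)+\max_{x>0}\big(\sqrt{12}\,x^{-3/2}-S(x)\big).\tag{6.5}$$
For $c>0$, the function $cx^\beta+\sqrt{12}\,x^{-3/2}$ is minimal at $x(c)=(27/(\beta c)^2)^{1/(2\beta+3)}$. Its minimum $H(c)$ satisfies
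$$H(c)^p=\frac{27}{\beta^2}\Big(\frac{2\beta+3}3\Big)^pc^{3/\beta}.$$
Substituting the constants gives
$$\big(K_\beta/H(c_\beta)\big)^p=2\Big(\frac{\beta+3}{2\beta+3}\Big)^{p-1}=e_\beta,\qquad\big(K_\beta/H(1)\big)^p=c_\beta^{3/\beta}e_\beta.$$

The limit (6.4) is at least $H(1)$, with equality at $x_0=x(1)$.

In (6.5), evaluate the second function at a minimizer of the first. The terms $S$ cancel, so the limit is at least $H(c_\beta)$. Now write $x_*=x(c_\beta)$. Under the tuning in part 3, every subsequential limit $(\ell,d)$ satisfies
$$36\ell+12dx_*=\beta c_\beta x_*^{\beta+3}=\sqrt{27}\,x_*^{3/2}.$$
The derivatives of the two functions in (6.5), multiplied by $x^4$, are
$$\beta c_\beta x^{\beta+3}-12dx-36\ell\qquad\text{and}\qquad12dx+36\ell-\sqrt{27}\,x^{3/2}.$$
Each changes sign exactly once, at $x_*$. Both extrema are thus attained at $x_*$, and the limit equals $H(c_\beta)$.

**E. Tunings of the wrong order.** To finish parts 2 and 3, it suffices to show that $\Delta_n/s^\beta\to\infty$ when $q/s$ tends to 0 or to $\infty$.

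*Case 1: $q/s\to0$.* By (6.3), $a_n/s^\beta\to\infty$. By Lemma 6.1, $b_n\ge-Cv$. This suffices if $v=O(s^\beta)$. Passing to a subsequence, we may therefore assume that $v/s^\beta\to\infty$. Then $r\le s$ eventually, so $\theta_0+g_0'(6r)=o(v)$. Since $g_0\in\mathcal C_n$ and $e^{-\gamma}\to0$, the second assertion of Lemma 6.1 gives $a_n/v\to\infty$. Hence $\Delta_n/v\to\infty$.

*Case 2: $q/s\to\infty$.* By Lemma 6.2, $b_n\asymp q^\beta$. The triangular density $g(z)=B(1-Bz/2)_+$ belongs to $\mathcal C_n$. Under it, Lemma 3.3 with $t$ or $y$ equal to $1/B$ gives
$$T_n-\theta(g)\ge-O(\lambda+\delta)-O_p(n^{-1/2})=-o_p(q^\beta).$$
So $a_n\ge-o(q^\beta)$, and $\Delta_n\ge cq^\beta$ for some $c>0$.

**F. The estimator $T_n^*$.** Write $h=h_n^*$ and let $g\in\mathcal C_n$. If there is no knot beyond $h$, then $T_n^*=0<\theta(g)$. Otherwise put $k(z)=\tau^{-2}w'(z/\tau)$ on $[0,\tau]$. This function is strictly convex, has Lipschitz constant at most $C\tau^{-3}$, and vanishes at $\tau$. Integration by parts gives $T_n^*=\int_0^\tau k\tilde g_n$ and $\int_0^\tau kg\le\theta(g)$.

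The knots divide $[0,\tau)$ into finitely many cells. On each cell, let $\bar k$ be the $L_2$ projection of $k$ onto the linear functions. Put $\bar k=0$ on $[\tau,\infty)$.

On a cell, $k-\bar k$ is strictly convex and orthogonal to linear functions, so its signs are $+,-,+$. The function $u=\tilde g_n-g$ is concave there. Subtracting from $u$ its secant through the two zeros of $k-\bar k$ shows that $\int(k-\bar k)u\le0$ over the cell. Also, $R=R'=0$ at both ends of the cell, so $\tilde g_n(z)\,dz$ and $d\mathbb G_n$ give the same integral to every linear function on it. Consequently,
$$T_n^*-\theta(g)\le\int_0^\tau ku\le\int_0^\tau\bar ku=\int\bar k\,dN.\tag{6.6}$$

On each cell $\bar k$ interpolates $k$ at two points. Its slope is therefore at most $C\tau^{-3}$ in absolute value, and $|\bar k-k|$ is at most $C\tau^{-3}$ times the length of the cell. So the total variation of $\bar k$, including its jumps, is at most $C\tau^{-2}$. Since $\|\bar k\|_2\le\|k\|_2$ and $\tau>h$, the function $\bar k$ belongs to the deterministic class of compactly supported, right-continuous, piecewise linear $f$ with
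$$\|f\|_2\le\|w'\|_2\,h^{-3/2},\qquad\int_{(0,\infty)}\max(z,h)\,|df(z)|\le C/h.$$
In this class $|f|\le Ch^{-2}$, and integration by parts gives $|\int f\,dN|\le C\omega(h)/h^2$. Applying (6.1) with $y=\gamma$ to (6.6), we get
$$a_n\le C(nh^3)^{-1/2}+(1+o(1))\,\rho\,\|w'\|_2\,h^{-3/2}+\frac{C\gamma}{nh^2}=(1+o(1))\,Mh^\beta\,\frac{J_\beta}I.$$
Here we used $\|w'\|_2=J_\beta^{1/2}/I$ and $\rho=MJ_\beta^{1/2}h^{\beta+3/2}$.

It remains to bound $b_n$. Under $g_0$, Lemma 6.2 gives
$$\big(\theta_0+\tilde g_n'(yh)\big)/(Mh^\beta)\to_py^\beta\qquad\text{for each }y>0.$$
For each $\epsilon>0$, there is thus a knot in $(h,(1+\epsilon)h]$ with probability tending to 1. Since $\tilde g_n'$ is nondecreasing and $w\ge0$, upper Riemann sums give
$$\theta_0-T_n^*\le Mh^\beta\Big(\int_0^1x^\beta w(x)\,dx+o_p(1)\Big).$$
Adding the two bounds and using (6.2),
$$\Delta_n(T_n^*)\le(1+o(1))\,\frac{2Mh^\beta}{\beta+2}=(1+o(1))\,K_\beta Ms^\beta.$$
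Together with part 1, this proves part 4. $\square$
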